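# The Variance of Flow Matching Mutual Information Estimation: Exponential Lower Bounds and Optimal Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The FMMI method estimates the Mutual Information $I$ by averaging the divergence of a velocity field at random times. We show that its Monte Carlo variance can be exponential in $I$ even when the field is exact. For $d$-dimensional vectors with $I\ge 3d$, linear interpolation and uniform times, it is at least $0.3\,d^2e^{I/d}-I^2$ whenever the entropy is absolutely continuous in time. For an explicit family of smooth laws with finely rippled Gaussian marginals, it is at least of order $e^{2I}$ under every interpolation schedule and every unbiased choice of times. This is the square of the variance of the classifier-based NWJ estimator on the same laws.

The cause is an oscillation of entropy along the path. We determine its worst-case size when the marginals are comparable to a Gaussian and the density ratio is bounded below: it has the order of the $\chi^2$-information. Finally, for regular densities in dimension at least two, we show that the infimum of the variance over all flows is the squared Wasserstein distance between the centered information spectra. On our family it stays bounded.

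## 1. Introduction

The Mutual Information (MI) of random vectors $X,Y\in\mathbb R^d$,

$$I=\mathsf I(X;Y)=\mathsf{KL}\left[\mathbb P_{X,Y}\,\|\,\mathbb P_X\otimes\mathbb P_Y\right],$$

is particularly hard to estimate when it is large. Part of the difficulty survives perfect training. Given the optimal critic, the NWJ and MINE estimators still have variance at least of order $e^{I}$ per sample (Song and Ermon, 2020).

To move past classifiers, Butakov et al. (2025) proposed **FMMI**. It learns a velocity field $v$ that carries the product of the marginals to the joint law, and averages $-\operatorname{div}v$ at random points of the path. No trajectory is simulated. Their Theorem 4.4 bounds the error by a training term plus a Monte Carlo term of order $\sigma/\sqrt N$, where $\sigma^2$ bounds the variance of the divergence of the exact field. The dependence of $\sigma$ on $I$ is left unspecified, although it decides whether the high-MI obstacle has been removed.

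We ask how small $\sigma$ can be made, first by changing the sampling of time and then by changing the flow. Our results are as follows:

1. **Uniform times.** With linear interpolation, $\sigma^2\ge0.3\,d^2e^{I/d}-I^2$ for *every* law with $I\ge3d$ for which the method is well defined. Gaussians attain this order (Theorem 5.1).
2. **Arbitrary times.** In each dimension there are smooth laws with $\sigma^2\gtrsim e^{2I}$ for every schedule and every unbiased choice of times. For linear interpolation and independent times, a mean squared error of order $e^{2I}/N$ persists under exact spatial averaging, and also for learned fields with small loss (Corollary 5.3).
3. **A matching upper bound.** For marginals comparable to a Gaussian and a density ratio bounded below, the worst-case variation of entropy along the linear path has the order of the $\chi^2$-information. No smoothness is needed (Theorem 5.4).
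4. **Arbitrary flows.** For regular densities in dimension at least two, we compute the infimum of $\sigma^2$ over all flows exactly (Theorem 4.3). It is $O(1)$ on the laws in item 2.

Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 gives general results on paths of densities, which Section 5 applies to MI. Section 6 discusses their scope. The longer proofs are in Appendix A.

## 2. Background

**Information Theory.** We assume that $(X,Y)$ has a density and that the joint and marginal entropies are finite. Put

$$r=\frac{p_{X,Y}}{p_Xp_Y},\qquad \chi^2=\mathbb E_{\mathbb P_X\otimes\mathbb P_Y}(r-1)^2\ \ge\ e^I-1 .$$

The *information spectrum* $\mathcal S(p)$ of a density $p$ is the law of $-\log p(Z)$ for $Z\sim p$. We write $\gamma_n$ for the standard Gaussian on $\mathbb R^n$, $\operatorname{sd}$ for standard deviation, and $\mathsf V(g)$ for the total variation of a function on $[0,1]$. A density $p$ is *regular* if $p/\gamma_n$ is smooth, bounded away from zero, and bounded together with each of its derivatives.

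**Flow Matching.** FMMI has two variants, each with endpoints $U_0,U_1\in\mathbb R^n$.

- In **jFMMI**, $n=2d$, $U_1=(X,Y)$, and $U_0\sim\mathbb P_X\otimes\mathbb P_Y$ is independent of $U_1$.
- In **cFMMI**, $n=d$, $U_1=X$, and $U_0\sim\mathbb P_X$ is independent of $(X,Y)$. Densities and fields are conditional on $Y$, and expectations include $Y$. We suppress $Y$ in the notation.

A *schedule* is a smooth curve $\rho_t(\cos\theta_t,\sin\theta_t)$ from $(1,0)$ to $(0,1)$, with $\rho_t>0$ and $\theta_t\in[0,\pi/2]$. It defines

$$U_t=\rho_t(\cos\theta_t\,U_0+\sin\theta_t\,U_1).$$

The *linear* schedule is $U_t=(1-t)U_0+tU_1$, and it has $\mathsf V(\log\rho)=\log2$. With $p_t$ the density of $U_t$, let

$$H(t)=-\mathbb E\log p_t(U_t),\qquad S(t)=\operatorname{sd}\log p_t(U_t).$$

In both variants $I=H(0)-H(1)$. The exact flow matching field is $v(z,t)=\mathbb E[\dot U_t\mid U_t=z]$ (Lipman et al., 2023).

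**Normalizing Flows.** A smooth field $v$ is *admissible* for a path $(p_t)$ if its flow $\Phi_t$ consists of diffeomorphisms, sends $p_0$ to $p_t$, and satisfies $\int_0^1\mathbb E|\operatorname{div}v(U_t,t)|\,dt<\infty$. Along $Z_t=\Phi_t(U_0)$,

$$\log p_s(Z_s)-\log p_t(Z_t)=\int_s^t\operatorname{div}v(Z_\tau,\tau)\,d\tau. \tag{1}$$

Hence $H$ is absolutely continuous and $H'(t)=\mathbb E\operatorname{div}v(U_t,t)$. This is the identity behind FMMI. If $p_{X,Y}$ is regular, the flow matching field is admissible: differentiation under the Gaussian integral shows that it is smooth with bounded spatial derivatives.

**Monte Carlo Estimators.** We consider two classes.

- **Type A (independent times).** Here $\hat I=-\frac1N\sum_i D_i/\pi(T_i)$, where the pairs $(T_i,D_i)$ are i.i.d., $T_i$ has a positive density $\pi$, and $\mathbb E[D_i\mid T_i=t]=H'(t)$. This allows Hutchinson probes, spatial control variates, and even $D_i=H'(T_i)$.
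- **Type B (independent points).** Here $\hat I=-\sum_{i\le N}w_i\operatorname{div}v(Z_i,T_i)$ for an admissible $v$. The times and the weights $w_i\ge0$ have any joint law such that $\mathbb E\sum_iw_ig(T_i)=\int_0^1g$ for all $g\ge0$. Given them, the $Z_i$ are independent and distributed as $U_{T_i}$. This allows importance sampling, stratification and randomly shifted grids.

The *plain* estimator averages i.i.d. copies of $-\operatorname{div}v(U_T,T)$ with $T$ uniform. It belongs to both classes, and its variance is $\sigma^2/N$.

## 3. Related Works

**Limits of MI estimation.** The closest result is the $e^I$ variance bound of Song and Ermon (2020), which concerns density-ratio critics and does not apply to FMMI. McAllester and Stratos (2020) limit distribution-free lower confidence bounds. Foresti et al. (2026) discuss sample complexity at high MI, including the cost of learning scores. Our bounds concern a cost that remains after the field has been learned.

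**Path methods.** Optimizing the time density by the Cauchy–Schwarz inequality is classical in path sampling (Gelman and Meng, 1998). Rauscher (2026) writes $H'$ as an expected inner product of score and velocity; with exact fields and independent times, this gives an estimator of type A. Li et al. (2026) observe spikes of the mean divergence on learned paths. We know of no earlier bound on the variance of FMMI in terms of $I$.

**Relation to our approach.** Several of our tools come from other fields.

- The resonance in our example is the mechanism of plasma echoes (Gould et al., 1967).
- The upper bound uses a Gaussian form of the half-derivative gain in velocity averaging (Golse et al., 1988). Its Hermite computation is essentially the singular value decomposition of the Radon transform (Davison, 1981).
- The optimal flows use approximation of permutations by volume-preserving diffeomorphisms, as in Brenier and Gangbo (2003), and the Alexander trick. Khesin et al. (2013) study the related action $\int(\operatorname{div}v)^2dx$, which has no density weight and leads to the Fisher–Rao metric.

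## 4. Core Inequalities

The variance is bounded below by how much the mean and the spread of $\log p_t$ move along the path.

**Lemma 4.1.** (a) If $H$ is absolutely continuous, every estimator of type A satisfies

$$N\operatorname{var}\hat I\ \ge\ \int_0^1\frac{H'^2}{\pi}\,dt-I^2\ \ge\ \mathsf V(H)^2-I^2 .$$

The last expression is the infimum over type A.

(b) If $S$ is finite, every estimator of type B satisfies $N\operatorname{var}\hat I\ge\mathsf V(S)^2$.

*Proof.* For (a), apply Jensen's inequality given $T_i$, and then Cauchy–Schwarz. Equality is approached by taking $D_i=H'(T_i)$ and $\pi\propto|H'|+\eta$ with $\eta\downarrow0$.

For (b), let $s(t)=\operatorname{sd}\operatorname{div}v(U_t,t)$. By (1) and Minkowski's inequality, $\mathsf V(S)\le\int_0^1s$. Conditioning on the times and weights gives

$$\operatorname{var}\hat I\ge\mathbb E\sum_iw_i^2s(T_i)^2\ge\frac1N\Big(\mathbb E\sum_iw_is(T_i)\Big)^2=\frac1N\Big(\int_0^1s\Big)^2.\qquad\square$$

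The next theorem limits the oscillation of entropy. Its constant does not depend on the dimension, and it allows any coupling of the endpoints.

**Theorem 4.2.** (Entropy variation) Let $(U_0,U_1)$ have a density $F\in L^2(\gamma_n\otimes\gamma_n)$ with respect to $\gamma_n\otimes\gamma_n$, with $F\ge m>0$. Then

$$K(\theta)=\mathsf{KL}\left[\operatorname{Law}(\cos\theta\,U_0+\sin\theta\,U_1)\,\|\,\gamma_n\right]$$

is absolutely continuous, and

$$\int_0^{\pi/2}|K'(\theta)|\,d\theta\le\frac5m\operatorname{var}_{\gamma_n\otimes\gamma_n}F .$$

If the path may also be chosen, there is an exact answer. It is an analogue of the Benamou–Brenier formula, with the divergence in place of the velocity.

**Theorem 4.3.** (Optimal flows) Let $p_0,p_1$ be regular densities on $\mathbb R^n$, $n\ge2$, and let $T$ be uniform on $[0,1]$. Over all paths from $p_0$ to $p_1$ and all fields admissible for them,

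$$\inf\operatorname{var}\left[\operatorname{div}v(U_T,T)\right]=\mathsf W_2^2\big(\mathcal S(p_0),\mathcal S(p_1)\big)-\big(H(1)-H(0)\big)^2 .$$

The right side is the squared Wasserstein distance between the centered spectra. In particular, it is at most $S(0)^2+S(1)^2$.

## 5. Mutual Information

**Uniform times.** With the default choices of FMMI, no distribution avoids exponential growth.

**Theorem 5.1.** Use the linear schedule in either variant. Suppose that $H$ is absolutely continuous and $I\ge3d$. Then every estimator of type A with uniform $\pi$ satisfies

$$N\operatorname{var}\hat I\ge0.3\,d^2e^{I/d}-I^2 .$$

For standard Gaussian vectors with cross-covariance $\varrho\,\mathrm{Id}$, the plain estimator has $\sigma^2=O(d^2e^{I/d})$.

This bound comes from a thin layer near $t=1$, and its exponent is divided by $d$. One might hope that more samples in that layer would solve the problem. The next construction shows that they do not.

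**Arbitrary times.** Fix $d\ge1$ and $a\in(0,1/2]$. For a large integer $M$ and $w\in[M^{-1/2},1)$, put

$$\kappa=\log M,\qquad k=(4M+\tfrac12)\kappa,\qquad f(x)=1+a\cos kx,$$

$$G=1-w+w\mathcal F_M,\qquad \mathcal F_M(\phi)=\sum_{|l|<M}\Big(1-\frac{|l|}M\Big)e^{il\phi}.$$

Here $\mathcal F_M$ is the Fejér kernel, so $0\le\mathcal F_M\le M$. Define the regular density

$$p_{X,Y}(x,y)\ \propto\ \gamma_d(x)\gamma_d(y)\,f(x_1)f(y_1)\,G\big(\kappa(x_1-y_1)\big). \tag{2}$$

The marginals are Gaussians with a fine ripple, and $Y$ gives a noisy reading of the phase of $\kappa x_1$. As time passes, the ripple resonates with one harmonic of $G$ after another. Each resonance makes the entropy fall and recover.

Below, $c,C>0$ and all implied constants depend only on $a$ and $d$, and $M$ is sufficiently large.

**Theorem 5.2.** Under (2), the ratios $p_X/\gamma_d$ and $p_Y/\gamma_d$ lie in $[1-a-o(1),1+a+o(1)]$. Moreover, $r\ge(1-o(1))(1-w)$ and $\chi^2\asymp w^2M$. In both variants and for every schedule,

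$$\mathsf V(S)\ge c\chi^2,\qquad \mathsf V(H)+n\,\mathsf V(\log\rho)\ge c\chi^2 .$$

**Corollary 5.3.** (High MI) Take $w=1-(\log M)^{-2}$. Then $I=\log M+O(1)$ and $\chi^2\asymp e^I$. Parts (a)–(c) hold in both variants.

(a) For every schedule and every admissible field, every estimator of type B has variance at least $ce^{2I}/N$.

(b) So does every estimator of type A, for the linear schedule and for any schedule with $\mathsf V(\log\rho)\le ce^I$.

(c) Use the linear schedule, with flow matching field $v$. Let $\hat v$ be locally Lipschitz in $z$, and suppose that for uniform $T$,

$$\mathbb E|\operatorname{div}\hat v(U_T,T)|<\infty,\qquad \mathbb E\|(\hat v-v)(U_T,T)\|^2\le c/I^2 .$$

Then for every positive time density $\pi$, the average of $N$ i.i.d. copies of $-\operatorname{div}\hat v(U_T,T)/\pi(T)$, $T\sim\pi$, has mean squared error at least $ce^{2I}/N$.

(d) Some admissible field for another path from $\mathbb P_X\otimes\mathbb P_Y$ to $\mathbb P_{X,Y}$ has $\sigma^2=O(1)$.

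**Sharpness.** The construction makes the entropy oscillate as much as possible, up to constants.

**Theorem 5.4.** Use the linear schedule in either variant. Suppose that $1/B\le p_0/\gamma_n\le B$, $r\ge m>0$ and $\chi^2<\infty$. Then $H$ is absolutely continuous and

$$\mathsf V(H)\le n\log2+B+\frac{5B^4}{m}(1+\chi^2). \tag{3}$$

Fix $d$, $B=5$ and $m=1/3$. Among such laws with $\chi^2\le Q$, as $Q\to\infty$,

$$\sup\mathsf V(H)=\Theta(Q),\qquad \sup_{\text{laws}}\ \inf_{\text{type A}}N\operatorname{var}\hat I=\Theta(Q^2).$$

No lower moment can replace $\chi^2$. The same class contains a sequence of regular laws with $\mathsf V(H)\to\infty$, although $I\to0$ and $\mathbb E_{\mathbb P_X\otimes\mathbb P_Y}|r-1|^q\to0$ for every $1\le q<2$.

## 6. Discussion

Replacing a classifier by a flow does not by itself remove exponential variance. With uniform times the growth is universal, and with optimized times it can still be the square of the classifier's. Theorem 4.3 places the cause in the interpolation path. The endpoints force only a variance bounded by the sum of their varentropies, while interpolating independent samples can add exponentially many entropy oscillations.

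**Limitations.** The lower bounds concern the estimators specified above and are not information-theoretic. They do not cover methods that combine dependent times with spatial variance reduction. The marginals in (2) oscillate at frequency of order $Ie^I$ in the high-MI case, and we do not claim that typical data behave this way. The upper bound in Theorem 5.4 needs a lower bound on $r$, and it controls the best estimator of type A rather than the plain one. The flows of Theorem 4.3 are built from the true densities, and we give no procedure for learning them.

## References

- Brenier, Y., Gangbo, W. (2003). $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE*.
- Butakov, I., Semenenko, A., Kirova, V., Frolov, A., Oseledets, I. (2025). FMMI: Flow matching mutual information estimation. arXiv:2511.08552.
- Davison, M. E. (1981). A singular value decomposition for the Radon transform in $n$-dimensional Euclidean space. *Numer. Funct. Anal. Optim.*
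- Foresti, A., et al. (2026). Towards diverse and comprehensive benchmarks for mutual information estimation. arXiv:2607.03487.
- Gelman, A., Meng, X.-L. (1998). Simulating normalizing constants. *Statist. Sci.*
- Golse, F., Lions, P.-L., Perthame, B., Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.*
- Gould, R. W., O'Neil, T. M., Malmberg, J. H. (1967). Plasma wave echo. *Phys. Rev. Lett.*
- Khesin, B., Lenells, J., Misiołek, G., Preston, S. C. (2013). Geometry of diffeomorphism groups, complete integrability and geometric statistics. *GAFA*.
- Li, Z. M., Chen, W. X., Cheng, X. (2026). Co-evolving paths and flows via path-flow alignment. arXiv:2610.08717.
- Lipman, Y., et al. (2023). Flow matching for generative modeling. *ICLR*.
- McAllester, D., Stratos, K. (2020). Formal limitations on the measurement of mutual information. *AISTATS*.
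- Rauscher, P. M. (2026). Entropy estimates from stochastic interpolants. arXiv:2609.18093.
- Song, J., Ermon, S. (2020). Understanding the limitations of variational mutual information estimators. *ICLR*.
- Wang, C., et al. (2025). RFMI: Estimating mutual information on rectified flow for text-to-image alignment. arXiv:2503.14358.

## A. Complete Proofs

Let $\xi_0,\xi_1$ be independent with law $\gamma_n$, and put $\xi_\theta=\cos\theta\,\xi_0+\sin\theta\,\xi_1$. If $(U_0,U_1)$ has density $F$ with respect to $\gamma_n\otimes\gamma_n$, then $\cos\theta\,U_0+\sin\theta\,U_1$ has density $u_\theta\gamma_n$, where

$$u_\theta(z)=\mathbb E[F(\xi_0,\xi_1)\mid\xi_\theta=z].$$

In cFMMI this is understood for each value of $Y$.

### Proof of Theorem 4.2

Expand $u_\theta=\sum_\beta c_\beta(\theta)h_\beta$ in orthonormal Hermite polynomials. Then $c_0=1$, and $c_\beta(\theta)=\mathbb E[Fh_\beta(\xi_\theta)]$ is a trigonometric polynomial. Set

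$$A_+(\theta)^2=\sum_{\beta\ne0}|\beta|^{1/2}c_\beta(\theta)^2,\qquad A_-(\theta)^2=\sum_{\beta\ne0}|\beta|^{-1/2}c_\beta'(\theta)^2 .$$

*Step 1: averaging over the angle.* Mehler's formula gives

$$\mathbb E[h_\beta(\xi_\theta)h_{\beta'}(\xi_{\theta'})]=\delta_{\beta\beta'}\cos^{|\beta|}(\theta-\theta').$$

Therefore the random variables $\frac1{2\pi}\int_0^{2\pi}e^{-il\theta}h_\beta(\xi_\theta)\,d\theta$ are orthogonal for distinct $(\beta,l)$. Their squared norms are $\lambda_{|\beta|,l}$, where $\lambda_{j,l}\ge0$ is the $l$-th Fourier coefficient of $\cos^j$. By Bessel's inequality, the Fourier coefficients of the $c_\beta$ satisfy

$$\sum_{\beta\ne0}\ \sum_{l:\,\lambda_{|\beta|,l}>0}\frac{|\hat c_\beta(l)|^2}{\lambda_{|\beta|,l}}\le\operatorname{var}F,$$

and $\hat c_\beta(l)=0$ when $\lambda_{|\beta|,l}=0$.

Let $\mu_j=\frac1{2\pi}\int_0^{2\pi}|\cos\theta|^jd\theta$. Wallis' identity $\mu_j\mu_{j-1}=2/(\pi j)$ and $\mu_j\le\mu_{j-1}$ give $\lambda_{j,l}\le\mu_j\le j^{-1/2}$. For $j\ge2$,

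$$(\cos^j)''=j(j-1)\cos^{j-2}\sin^2-j\cos^j,\qquad \mu_{j-2}-\mu_j=\frac{\mu_j}{j-1}.$$

Hence $l^2\lambda_{j,l}\le2j\mu_j\le2j^{1/2}$, and this also holds for $j=1$. Since $A_\pm$ are $\pi$-periodic, Parseval's identity yields

$$\int_0^{\pi/2}A_+^2\le\pi\operatorname{var}F,\qquad\int_0^{\pi/2}A_-^2\le2\pi\operatorname{var}F. \tag{4}$$

*Step 2: composition with the logarithm.* For $g=\sum g_\beta h_\beta$, let $\mathcal E(g)=\sum|\beta|^{1/2}g_\beta^2$. Let $\xi,\xi^\tau$ be jointly Gaussian, each with law $\gamma_n$, with cross-covariance $e^{-\tau}\mathrm{Id}$. The identity $\sqrt j=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\tau j})\tau^{-3/2}d\tau$ gives

$$\mathcal E(g)=\frac1{4\sqrt\pi}\int_0^\infty\mathbb E\big(g(\xi)-g(\xi^\tau)\big)^2\,\tau^{-3/2}d\tau .$$

Thus $\mathcal E(\varphi\circ g)\le\operatorname{Lip}(\varphi)^2\mathcal E(g)$ for Lipschitz $\varphi$.

Extend $x\log x$ from $[m,\infty)$ to a function $\Psi\in C^2(\mathbb R)$ with $|\Psi''|\le1/m$. For the truncation $u^J_\theta=\sum_{|\beta|\le J}c_\beta(\theta) h_\beta$, Cauchy–Schwarz gives

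$$\Big|\frac d{d\theta}\int\Psi(u_\theta^J)\,d\gamma_n\Big|=\Big|\sum_{0<|\beta|\le J}c_\beta'\,\langle h_\beta,\Psi'(u^J_\theta)\rangle\Big|\le A_-\,\mathcal E\big(\Psi'(u_\theta^J)\big)^{1/2}\le\frac{A_-A_+}m .$$

The functional $\int\Psi(\cdot)\,d\gamma_n$ is continuous on $L^2(\gamma_n)$, and $u_\theta\ge m$. Integrating and letting $J\to\infty$, we obtain

$$|K(\theta_2)-K(\theta_1)|\le\frac1m\int_{\theta_1}^{\theta_2}A_-A_+ .$$

The theorem follows from (4), since $\sqrt2\,\pi<5$. □

### Proof of Theorem 4.3

Write $\mathsf W=\mathsf W_2(\mathcal S(p_0),\mathcal S(p_1))$. The mean of the divergence is $H(1)-H(0)$, so it suffices to show that the infimum of its second moment is $\mathsf W^2$. By (1) and Jensen's inequality,

$$\mathbb E\big(\operatorname{div}v(U_T,T)\big)^2\ge\mathbb E\big(\log p_0(Z_0)-\log p_1(Z_1)\big)^2\ge\mathsf W^2 .$$

We now construct flows that approach this value.

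*Step 1: reduction to the cube.* Let $R_i:\mathbb R^n\to(0,1)^n$ be the Rosenblatt transform of $p_i$, whose coordinates are the successive conditional distribution functions. By regularity it is a smooth diffeomorphism, and its Jacobian is $p_i$. The function $\ell_i=-\log p_i\circ R_i^{-1}$ is square integrable and has law $\mathcal S(p_i)$ under Lebesgue measure.

We claim that $\ell_1-\ell_0$ is bounded. Let $\Gamma$ be the Gaussian distribution function and $\Lambda=\gamma_1\circ\Gamma^{-1}$. The function $\Lambda$ is concave, symmetric about $1/2$, and vanishes at $0$ and $1$. Each one-dimensional conditional density $q$ of $p_i$ is uniformly comparable to $\gamma_1$. If $x$ is its $u$-quantile, then $\min(\Gamma(x),1-\Gamma(x))\asymp\min(u,1-u)$, so concavity gives $q(x)\asymp\Lambda(u)$. Consequently $p_i(R_i^{-1}u)\asymp\prod_j\Lambda(u_j)$ for both $i$, which proves the claim.

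*Step 2: matching the spectra.* For every $\eta>0$ there is a volume-preserving diffeomorphism $\psi$ of the open cube, equal to the identity outside a compact set, such that

$$\|\ell_1\circ\psi-\ell_0\|_2\le\mathsf W+\eta. \tag{5}$$

To see this, approximate both $\ell_i$ in $L^2$ by step functions on one grid of congruent cubes. Sorting their values gives a permutation of the cells that attains the Wasserstein distance between the step functions. It suffices to realize this permutation outside a set of arbitrarily small volume. Since transpositions of adjacent cells generate all permutations, it suffices to realize one such transposition.

The union of two adjacent cells is the product of a planar rectangle, which we center at the origin, and a cube of dimension $n-2$. Choose a planar norm $\nu$, smooth away from zero, whose unit ball lies inside the rectangle and nearly fills it. By homogeneity, all nonzero orbits of the Hamiltonian $\nu^2$ have the same period. By central symmetry, the flow for half that period is $-\mathrm{Id}$.

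Multiply this Hamiltonian field by smooth cutoffs in $\nu\in(0,1)$ and in the other $n-2$ coordinates, equal to one on most of the volume. The resulting field is smooth, compactly supported and divergence free. Its flow exchanges the two cells up to a set of small volume. This proves (5).

*Step 3: constant divergence along trajectories.* The map $\Theta=R_1^{-1}\circ\psi\circ R_0$ sends $p_0$ to $p_1$. Its Jacobian $J$ satisfies $\log J=(\ell_1\circ\psi-\ell_0)\circ R_0$. This function is bounded, by Step 1 and the compact support of $\psi-\mathrm{Id}$. Hence

$$g_t(z)=\Big(\int_0^{z_1}J(s,z_2,\dots,z_n)^t\,ds,\ z_2,\dots,z_n\Big)$$

is a diffeomorphism of $\mathbb R^n$ with Jacobian $J^t$, and $g_0=\mathrm{Id}$.

The diffeomorphism $\varphi=\Theta\circ g_1^{-1}$ has Jacobian one. Write $\varphi=\varphi(0)+A\tilde\varphi$ with $A=\nabla\varphi(0)$, and choose a smooth path $A_t$ from $\mathrm{Id}$ to $A$ in the connected group $SL_n(\mathbb R)$. Then

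$$\varphi_t(z)=t\varphi(0)+A_t\,\tilde\varphi(tz)/t$$

extends smoothly to $\varphi_0=\mathrm{Id}$. Each $\varphi_t$ is a diffeomorphism with Jacobian one, and $\varphi_1=\varphi$.

Therefore $\Phi_t=\varphi_t\circ g_t$ joins $\mathrm{Id}$ to $\Theta$ and has Jacobian $J^t$. Its velocity satisfies

$$\operatorname{div}v(\Phi_t(z),t)=\partial_t\log\det\nabla\Phi_t(z)=\log J(z).$$

It is admissible, and by (5) the second moment of its divergence is at most $(\mathsf W+\eta)^2$.

The bound by $S(0)^2+S(1)^2$ follows by coupling the two spectra independently. □

### Proof of Theorem 5.1

Put $\tau=1-t$. In cFMMI, conditioning on $X$ gives $H(t)\ge\mathsf h(X)+d\log\tau$.

In jFMMI, write $U_t=(X_t,Y_t)=\tau(X',Y')+t(X,Y)$. Conditioning on $Y'$, and then on $(X,Y,Y')$, gives

$$\mathsf h(Y_t)\ge\mathsf h(Y)+d\log t,\qquad\mathsf h(X_t\mid Y_t)\ge\mathsf h(X)+d\log\tau .$$

In both variants, therefore, $H(t)-H(1)\ge I+d\log(t\tau)$. Choose $\tau=e^{2-I/d}\le e^{-1}$. The right side is then at least $d(2+\log(1-e^{-1}))\ge1.54\,d$. By Cauchy–Schwarz,

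$$\int_t^1H'^2\ge\frac{(1.54\,d)^2}\tau\ge0.3\,d^2e^{I/d},$$

and Lemma 4.1(a) applies.

For Gaussians the field is affine, so its divergence equals $H'(t)$. Let $s_\epsilon(t)=((1-t)^2+\epsilon^2t^2)^{1/2}$. Since $|s_\epsilon'|^2\le1+\epsilon^2$ and $\int_0^1s_\epsilon^{-2}=\pi/(2\epsilon)$,

$$\int_0^1(s_\epsilon'/s_\epsilon)^2\le\frac\pi2(\epsilon+\epsilon^{-1}).$$

In cFMMI, $H'=d\,s_\epsilon'/s_\epsilon$ with $\epsilon^2=1-\varrho^2=e^{-2I/d}$. In jFMMI, $H'$ is the sum of two such terms, with $\epsilon^2=1\pm\varrho\in[\tfrac12e^{-2I/d},2]$. Both cases give $O(d^2e^{I/d})$. □

### Proof of Theorem 5.2

Let $\varepsilon$ denote any quantity that is $O(M^{-p})$ for every $p$, uniformly in $w$ and in all other variables. For example, $M^Ce^{-c\kappa^2}=\varepsilon$. Densities on the circle are taken with respect to the uniform probability measure. Write $f_0=1$ and $f_{\pm1}=a/2$ for the coefficients of $f$, and $g_l$ for the Fourier coefficients of $G$.

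*Step 1: the endpoints.* Push the measure $f\gamma_1$ forward by $x\mapsto\kappa x \bmod 2\pi$. Its $l$-th Fourier coefficient is

$$\sum_{e\in\{-1,0,1\}}f_e\exp\big(-(l\kappa+ek)^2/2\big).$$

Since $k/\kappa$ is a half-integer, all terms other than $l=e=0$, summed over $l$, total $O(e^{-\kappa^2/8})$. The image therefore has density $1+\varepsilon$. As $G\ge0$ has mean one, with $\phi=\kappa(x_1-y_1)$ we get

$$p_X(x)=p_Y(x)=(1+\varepsilon)f(x_1)\gamma_d(x),\qquad r=(1+\varepsilon)G(\phi). \tag{6}$$

The phase $\phi$ has density $1+\varepsilon$ under $\mathbb P_X\otimes\mathbb P_Y$ and $(1+\varepsilon)G$ under $\mathbb P_{X,Y}$. Parseval's identity gives $\chi^2=\sum_{l\ne0}g_l^2+\varepsilon\asymp w^2M$.

*Step 2: the resonances.* For frequencies $\omega,\omega'\in\mathbb R^n$,

$$\mathbb E\big[e^{i\langle\omega,\xi_0\rangle+i\langle\omega',\xi_1\rangle}\mid\xi_\theta=z\big]=e^{i\langle\omega\cos\theta+\omega'\sin\theta,\,z\rangle}\,e^{-\cos^2\theta\,\|\omega'-\omega\tan\theta\|^2/2}. \tag{7}$$

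For $j\in\{\frac12,1,\frac32,\dots,\lfloor M/2\rfloor\}$, define the angle $\vartheta_j$ by $\tan\vartheta_j=j\kappa/k\le1/8$. By (6), $F$ is $1+\varepsilon$ times a nonnegative trigonometric polynomial with $O(M)$ terms and bounded coefficients. We apply (7) to each term at $\theta=\vartheta_j$.

In cFMMI the frequencies lie along the first coordinate. They are $\omega=ek$ and $\omega'=e'k+l\kappa$, with $e,e'\in\{-1,0,1\}$ and $|l|<M$. Thus

$$\omega'-\omega\tan\vartheta_j=e'k+(l-ej)\kappa .$$

This vanishes exactly when $e'=0$ and $l=ej$. Otherwise its modulus is at least $\kappa/2$.

In jFMMI the frequencies lie in the $(x_1,y_1)$ plane. They are $\omega=k(e_1,e_2)$ and $\omega'=k(e_1',e_2')+l\kappa(1,-1)$. Thus

$$\omega'-\omega\tan\vartheta_j=k(e_1',e_2')+\kappa\,(l-e_1j,\ -l-e_2j).$$

This vanishes exactly when $e_1'=e_2'=0$ and $l=e_1j=-e_2j$. Otherwise its norm is at least $\kappa/2$.

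In both variants only the constant term and, for integer $j$, one conjugate pair survive. Hence

$$u_{\vartheta_j}(z)=1+b_j\cos(\langle\Omega_j,z\rangle+\phi_j)+\varepsilon,\qquad\|\Omega_j\|\ge k, \tag{8}$$

where $\phi_j$ may depend on the conditioning value of $Y$. For noninteger $j$ we have $b_j=0$. For integer $j$ we have $b_j=ag_j$ in cFMMI and $b_j=a^2g_j/2$ in jFMMI. Since $w/2\le g_j\le1$ in that case,

$$a^2w/4\le b_j\le1/2 .$$

*Step 3: entropy and varentropy.* For a fixed polynomial $P$, the Fourier transform of $P\gamma_n$ has Gaussian decay. So for every bounded $2\pi$-periodic $\Psi$ with mean $\bar\Psi$,

$$\int P(z)\Psi(\langle\Omega_j,z\rangle+\phi_j)\,d\gamma_n=\bar\Psi\int P\,d\gamma_n+\varepsilon\|\Psi\|_\infty .$$

By (8), the first two moments of $-\log(u_{\vartheta_j}\gamma_n)$ under the density $u_{\vartheta_j}\gamma_n$ therefore agree, up to $\varepsilon$, with those of

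$$\tfrac n2\log2\pi+\tfrac12\|\xi\|^2-\log(1+b_j\cos\zeta).$$

Here $\xi\sim\gamma_n$, and $\zeta$ is independent of $\xi$ with density $1+b_j\cos\zeta$ on the circle.

On $[1/2,3/2]$, the logarithm has slope at least $2/3$, and $x\log x\ge(x-1)+(x-1)^2/3$. The density of $\zeta$ is at least $1/2$. It follows that

$$\mathbb E\log(1+b_j\cos\zeta)\ge b_j^2/6,\qquad b_j^2/9\le\operatorname{var}\log(1+b_j\cos\zeta)\le C .$$

Thus, for each integer $1\le j\le M/2$, passing from $\vartheta_{j-1/2}$ to $\vartheta_j$ changes both the mean and the standard deviation of the log-density by at least $cw^2-\varepsilon$. Since $w^2\ge1/M$, the error is negligible.

Every schedule first reaches the angles $\vartheta_j$ in increasing order. The factor $\rho_t$ adds $n\log\rho_t$ to $H$ and does not affect $S$. Summing the $\lfloor M/2\rfloor$ increments proves both inequalities. □

### Proof of Corollary 5.3

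We first show that

$$\mathbb E_{\mathbb P_{X,Y}}\log^2\big(M/G(\phi)\big)=O(1). \tag{9}$$

By Step 1 above, we may take $\phi$ to have density $G$, which is a mixture of two components.

The uniform component has weight $(\log M)^{-2}$, and $1\le M/G\le M\log^2M$. It contributes $O(1)$.

For the Fejér component, use $G\ge\mathcal F_M/2$, the inequality $x\log^2x\le Cx^{2/3}$ on $[0,1]$, and $\mathcal F_M/M\le\min(1,\pi^2/(M\phi)^2)$ on $[-\pi,\pi]$. These bound its contribution by $C+CM\int(\mathcal F_M/M)^{2/3}d\phi=O(1)$.

By (6) and (9), $I=\log M+O(1)$ and $S(0),S(1)=O(1)$. Parts (a) and (b) now follow from Lemma 4.1 and Theorem 5.2. Part (d) follows from Theorem 4.3.

For (c), note that the linear schedule passes all the angles $\vartheta_j$ before $t=1/2$. Hence $\int_0^{1/2}|H'|\ge c_1M$ for some $c_1>0$.

The ratio $p_X/\gamma_d$ is a trigonometric polynomial with frequencies $O(k)$, bounded above and below by constants. By Bernstein's inequality, $p_0$ has Fisher information $O(k^2)$. Adding an independent vector does not increase Fisher information, so $p_t$ has Fisher information $O(k^2)$ for $t\le1/2$. Integrating by parts, as in Theorem 4.2 of Butakov et al. (2025), gives

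$$\int_0^{1/2}\big|\mathbb E\operatorname{div}(\hat v-v)(U_t,t)\big|\,dt\le Ck\,\big(\mathbb E\|\hat v-v\|^2\big)^{1/2}\le C'\sqrt c\,M .$$

For small $c$, a single summand $\eta$ of the estimator thus has $\mathbb E|\eta|\ge c_1M/2$. The mean squared error of the average is at least

$$\frac{\mathbb E(\eta-I)^2}N\ge\frac{(c_1M/2-I)^2}N.\qquad\square$$

### Proof of Theorem 5.4

We have $F=(p_0/\gamma_n)(\xi_0)\cdot(p_0r/\gamma_n)(\xi_1)$. Hence $F\ge m/B^2$, and the second moment of $F$, averaged over $Y$ in cFMMI, is at most $B^2(1+\chi^2)$. By Theorem 4.2, the averaged relative entropy $\bar K$ is absolutely continuous, with variation at most $5B^4(1+\chi^2)/m$.

The vectors $U_0$ and $U_1$ are independent. They have the same mean $\mu$ and the same expected squared norm. Therefore

$$H(t)=\text{const}+n\log\rho_t+\tfrac12\|\mu\|^2\sin2\theta_t-\bar K(\theta_t).$$

Bessel's inequality gives $\|\mu\|^2\le\int(p_0/\gamma_n)^2d\gamma_n\le B$. Adding the three variations proves (3).

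For the matching lower bound, take (2) with $a=w=1/2$ and $M$ a sufficiently small multiple of $Q$. These laws satisfy the assumptions with $B=5$ and $m=1/3$, and Theorem 5.2 gives $\mathsf V(H)\ge cQ$. The statement about variance follows from Lemma 4.1(a) and $I\le\log(1+Q)$.

Finally, take $a=1/2$ and $w=M^{-1/2}\log M$. Then $\mathsf V(H)\ge c\log^2M-n\log2\to\infty$. Since $|\mathcal F_M-1|\le M$ and its mean is at most $2$,

$$\mathbb E_{\mathbb P_X\otimes\mathbb P_Y}|r-1|^q\le Cw^qM^{q-1}+\varepsilon\longrightarrow0\qquad(1\le q<2).$$

For $1<q<2$, Jensen's inequality gives $I\le\frac1{q-1}\log\mathbb E_{\mathbb P_X\otimes\mathbb P_Y}r^q\to0$. □

## B. Relation to Other Estimators

**NWJ.** With the optimal critic, one joint sample and one independent product sample give an estimate with variance $\operatorname{var}_{\mathbb P_{X,Y}}\log r+\chi^2$. On the laws of Corollary 5.3 this is $\Theta(e^I)$, by (9). The variance of FMMI with its exact field is at least of the order of the square of this quantity.

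**RFMI (Wang et al., 2025).** This method starts from a Gaussian vector $\xi$. The difference between its unconditional and conditional entropies at time $t$ is $\mathsf I((1-t)\xi+tX;Y)$. By data processing this is nondecreasing in $t$, so its variation equals $I$. The oscillation in Theorem 5.2 is thus a cost of starting from the data marginal.

**Simulated flows.** Integrating the divergence along an exact trajectory gives, by (1), a variance of at most $(S(0)+S(1))^2$. This is $O(1)$ on the laws of Corollary 5.3, because the resonances cancel along each trajectory. The exponential variance appears when that integral is replaced by evaluations at independent points.
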